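# Polynomial Time Doubles the Regret of Learning Disjunctions, Assuming Planted Dense Subgraph Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Warmuth showed that a randomized WINNOW makes at most $A+(2+o(1))\sqrt{AB}$ expected mistakes, where $B=k\ln(n/k)$, if some $k$-literal disjunction has $A\gg B$ attribute errors. With one weight per disjunction the constant 2 drops to 1. Assuming the log-density planted dense subgraph conjecture, we prove that no polynomial-time learner can lower the 2, even if an arbitrary polynomial in $n$ is added to the bound.

Under the same conjecture we determine the leading coefficient of the best polynomial-time mistake bound, randomized and deterministic, when $k$ is a fixed power of $n$ and $A/B$ is any positive constant. In this range the optimal randomized regret in polynomial time is asymptotically twice the optimal regret without a time limit. The same coefficients are optimal for efficiently tracking a shifting disjunction whose shift size is a fixed power of $n$.

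**Keywords:** on-line learning, WINNOW, attribute errors, concept drift, computational lower bounds, planted dense subgraph

## 1. Introduction

There are two classical ways to predict almost as well as the best $k$-literal disjunction over $n$ attributes. One treats the $\binom nk$ disjunctions as experts (Vovk, 1990; Cesa-Bianchi et al., 1997). The other is WINNOW (Littlestone, 1988, 1991), which needs only $n$ weights. Auer and Warmuth (1998) found that a randomized WINNOW matches the leading term of the expert bound and misses the second term by a factor of 2. We show that, under a standard average-case assumption, every efficient algorithm loses this factor.

We use the usual on-line model. In each trial the learner sees $\mathbf x_t\in\{0,1\}^n$, predicts a bit, and then sees the label $y_t$. The attribute errors of a target disjunction are the input bits that must be flipped to make it agree with all labels. The *regret* is the expected number of mistakes minus the given bound $A$ on the attribute errors. We place no restriction on the learner's hypotheses.

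### 1.1. A fixed target

Let $B=k\ln(n/k)$. For $A\gg B$, Auer and Warmuth prove the mistake bounds

$$A+(2+o(1))\sqrt{AB}\quad\text{(randomized)},\qquad 2A+(2\sqrt2+o(1))\sqrt{AB}\quad\text{(deterministic)}.$$

Their randomized lower bound has the constant 1 in place of 2. Since the expert algorithm attains 1, a better lower bound must take computation into account. Assuming the planted dense subgraph conjecture, we show that both 2 and $2\sqrt2$ are optimal in polynomial time.

These constants are limits of a more general result. Let $k=\lfloor n^\kappa\rfloor$ and $A=aB$, with $0<\kappa<1$ and $a>0$ fixed. Under the conjecture, the best efficient randomized bound is asymptotically $F_r(a)B$ for an explicit function $F_r$. Without a time limit it is $\frac12(F_r(a)+a)B$. So the regret doubles at every noise level. For $a=1$ the two mistake bounds are about $4.08B$ and $2.54B$.

The source of the factor is easy to describe. Take $T\approx2A$ trials with random labels, and let each attribute be on in a random $1/k$ fraction of them. Many attributes have correlation nearly $\sqrt{2(T/k)\ln n}$ with the labels by chance. If $k$ of these lucky attributes are never on together, their correlations add, and their disjunction beats coin flipping by about $2\sqrt{Ak\ln n}$. We plant such a disjoint family so that noticing it requires detecting a hidden dense subgraph.

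### 1.2. A shifting target

When literals are added or removed $Z$ times, the bounds of Auer and Warmuth keep the form above, with $\frac12(Z+\min\{n,Z\})\ln(An/Z)$ in place of $B$. They ask for lower bounds containing this square root term. We give such bounds, with matching constants, for efficient learners under the same conjecture. They apply when $Z$ is a fixed power of $n$ and $A$ is a large constant multiple of $Z\ln n$.

### 1.3. Related work

Without a time limit, mistake bounds for noisy targets are well understood; see Filmus, Hanneke, Mehalel, and Moran (2023). Sabato et al. (2015) extend WINNOW's guarantees to sparse low-threshold classifiers. These works do not separate efficient from inefficient learners, and we know of no earlier improvement on the interval $[1,2]$ for the efficient constant.

Testing a learner against random labels is the method of Daniely, Linial, and Shalev-Shwartz (2014). Awasthi, Charikar, Lai, and Risteski (2015) used planted dense subgraph to obtain polynomial gaps in the regret of on-line local learning. Assos, Brahmbhatt, and Hazan (2026) reduce hypergraphic planted clique to a tracking problem in convex optimization. The closest constant-factor gap that we know is in noise-free group testing, where Coja-Oghlan et al. (2022) prove sharp detection thresholds for low-degree polynomials. Our bounds allow attribute errors and cover all polynomial-time learners. This calls for a reduction that loses nothing in the leading constant.

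Several tools are borrowed. The upper bounds follow the analysis of Auer and Warmuth, with unequal promotion and demotion factors as used, for example, by Golding and Roth (1999). That the cliques of a random graph resemble a random hypergraph is the theme of Riordan (2022). We prove the form we need by a second moment calculation for spread sets (see Mossel, Niles-Weed, Sun, & Zadik, 2022). The deterministic case uses the approachability argument of Blackwell (1956) and the tensorization of maximal correlation (Witsenhausen, 1975).

### 1.4. Organization of the paper

Section 2 fixes notation and states the conjecture. Section 3 describes the algorithm that attains our bounds, and Section 4 lists the results. Section 5 contains the unconditional proofs and Section 6 the reduction. Section 7 concludes.

## 2. Notation

A monotone disjunction is a vector $\mathbf u\in\{0,1\}^n$. On an example $(\mathbf x,y)$ it has $\mathbf u\cdot\mathbf x$ attribute errors if $y=0$, and $\max\{0,1-\mathbf u\cdot\mathbf x\}$ if $y=1$. We often replace a label by its *sign* $\sigma=2y-1$.

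The class $\mathcal S_0(k,A,n)$ consists of the sequences on which some $k$-literal disjunction has at most $A$ attribute errors. In $\mathcal S^{\le}(Z,A,n)$ the target starts empty and may undergo up to $Z$ additions or removals of a literal. We write $M(L,S)$ for the number of mistakes of learner $L$ on $S$. A learner is *efficient* if its time in trial $t$ is polynomial in $n$, $t$, and any of $k,Z,A$ that it is given.

For rational constants $a,\kappa>0$ we consider two settings.

- **Fixed setting** ($\kappa<1$): $k=\lfloor n^\kappa\rfloor$, $B=k\ln(n/k)$, and $S\in\mathcal S_0(k,aB,n)$.
- **Shifting setting:** $Z=\lfloor n^\kappa\rfloor$, $B=\frac12(Z+\min\{n,Z\})\ln n$, and $S\in\mathcal S^{\le}(Z,aB,n)$.

A learner *achieves* $f$ if $\mathbf EM(L,S)\le fB$ for all large $n$ and all $S$ of the setting.

Our assumption originates with Bhaskara et al. (2010) and is stated as Conjecture 2 of Chlamtáč and Manurangsi (2018). A *null* graph is drawn from $G(N,N^{-\xi})$. A *planted* graph is drawn in the same way, except that inside a uniformly random set $P$ of $\lfloor N^\gamma\rfloor$ vertices the edge probability is $|P|^{-\zeta}$.[1]

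**CONJECTURE 1 (PLANTED DENSE SUBGRAPH).** *For constants $0<\xi<\zeta<1$ and $0<\gamma<1/2$, no randomized polynomial-time algorithm distinguishes null from planted graphs with both error probabilities tending to 0.*

It is supported by lower bounds for low-degree tests (Dhawan, Mao, & Wein, 2023) and for sum-of-squares relaxations (Jones, Potechin, Rajendran, & Xu, 2023). We need only $\gamma=1/4$.

## 3. The Algorithm

Table 1 gives algorithm SWIN of Auer and Warmuth with one change: the demotion factor $\delta$ may be smaller than $1/\alpha$.

*Table 1.* SWIN with separate promotion and demotion factors.

> **Parameters:** $\alpha>1$, $0<\delta\le1/\alpha$, $\beta\ge0$, a common initial weight $w_0$, and a function $p:\mathbf R\to[0,1]$.
>
> **Prediction:** Compute $r=\mathbf w\cdot\mathbf x_t$ and output 1 with probability $p(r)$.
>
> **Update:** If $p(r)\ne y_t$, multiply each $w_i$ with $x_{t,i}=1$ by $\alpha$ when $y_t=1$ and by $\delta$ when $y_t=0$. Then raise every weight below $\beta/n$ to $\beta/n$.

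Put $\Gamma=\ln\alpha-(\alpha-1)\beta$ and assume $\Gamma>0$. The two versions, each with a progress constant $C$, are

$$\delta=2-\alpha,\qquad C=\Gamma,\qquad p(r)=\frac{(\alpha-1)(r-\beta)}{\Gamma}\ \text{ clipped to }[0,1], \tag{RAND}$$

$$C=\frac{(1-\delta)\Gamma}{\alpha-\delta},\qquad p(r)=1\ \text{ if } r>\beta+\frac C{1-\delta},\ \text{ and }p(r)=0\text{ otherwise}. \tag{DET}$$

## 4. Results

For $a>0$ let $F_r(a)$ be the unique $F>a$ with

$$F\ln\frac{2F}{F+a}+a\ln\frac{2a}{F+a}=1, \tag{1}$$

and let

$$F_d(a)=\inf_{1<\alpha\le1/\delta}\Big(1+a\ln\frac1\delta\Big)\frac{\alpha-\delta}{(1-\delta)\ln\alpha}. \tag{2}$$

Section 5.1 shows that, as $a\to\infty$,

$$F_r(a)=a+(2+o(1))\sqrt a,\qquad F_d(a)=2a+(2\sqrt2+o(1))\sqrt a. \tag{3}$$

**THEOREM 1 (UPPER BOUNDS).** *In both settings, the algorithm of Table 1 can be tuned to achieve any $f>F_r(a)$ with (RAND) and any $f>F_d(a)$ with (DET).*

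Our main result is the converse.

**THEOREM 2 (LOWER BOUNDS).** *Assume Conjecture 1. In both settings, no efficient randomized learner achieves any $f<F_r(a)$, and no efficient deterministic learner achieves any $f<F_d(a)$.*

For comparison we record a consequence of standard expert bounds.

**THEOREM 3 (NO TIME LIMIT).** *In the fixed setting, the infimum of the values achieved by arbitrary randomized learners is $(F_r(a)+a)/2$.*

**COROLLARY 1.** *Assume Conjecture 1. In the fixed setting, the optimal coefficient of $B$ in the randomized regret is $F_r(a)-a$ for efficient learners and half of that for arbitrary learners.*

The next corollary concerns the four square root terms in Theorems 6 and 7 of Auer and Warmuth.

**COROLLARY 2.** *Assume Conjecture 1, and let $k$ or $Z$ be as in the two settings. Put $B'=k\ln(n/k)$ or $B'=\frac12(Z+\min\{n,Z\})\ln(An/Z)$, respectively. Let $c<2$ and $\nu$ be positive constants. No efficient learner, even if it is told $A$, guarantees*

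$$\mathbf EM\le A+c\sqrt{AB'}+\nu B'$$

*for all large $n$, all $A\ge B$, and all sequences with at most $A$ attribute errors. No efficient deterministic learner guarantees $M\le2A+c\sqrt{2AB'}+\nu B'$ on these sequences.*

For a fixed target the randomized gap persists at much larger $A$.

**THEOREM 4 (LARGE $A$).** *Assume Conjecture 1, and let $c<2$ and $\nu$ be positive constants. No efficient learner that is told $n,k,A$ satisfies*

$$\mathbf EM(L,S)\le A+c\sqrt{Ak\ln n}+n^\nu$$

*for all $n,k,A$ and all $S\in\mathcal S_0(k,A,n)$.*

## 5. Amortized Analysis

**Proof of Theorem 1.** Use the potential $\sum_i(w_i-u_i-u_i\ln w_i)\ge0$, and suppose the target has $a_t$ errors in trial $t$. A promotion lowers the potential by at least $\ln\alpha-(\alpha-1)r-a_t\ln\alpha$. A demotion lowers it by $(1-\delta)r-a_t\ln(1/\delta)$, and raising the small weights gives back at most $(1-\delta)\beta$. Both prediction rules satisfy

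$$p(r)>0\ \Rightarrow\ (1-\delta)(r-\beta)\ge Cp(r),\qquad p(r)<1\ \Rightarrow\ \ln\alpha-(\alpha-1)r\ge C(1-p(r)).$$

Since $\alpha\le1/\delta$, summing over the trials gives

$$C\cdot\mathbf EM\le I+A\ln(1/\delta), \tag{4}$$

where $I$ is the initial potential plus its total increase due to shifts.

In the fixed setting take $\beta=0$ and $w_0=k/n$. Then $I=B$.

In the shifting setting take $\beta=1/\lceil\ln n\rceil$ and $w_0=\beta/n$, so the initial potential is $\beta$. Promotions occur only when $r<1$, so all weights lie in $[\beta/n,\alpha]$. An addition therefore costs at most $\ln(n/\beta)$ and a removal at most $\ln(e\alpha)$. There are at most $\frac12(Z+\min\{n,Z\})$ additions, so $I\le(1+o(1))B$.

For (DET), (4) now gives the expression minimized in (2). For (RAND), put $F=F_r(a)$, $\alpha=2F/(F+a)$ and $\delta=2a/(F+a)$. Then $(1+a\ln(1/\delta))/\ln\alpha=F$ by (1). □

### 5.1. Large noise levels

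**Proof of (3).** With $x=(F-a)/(F+a)$, equation (1) reads $(F+a)(x^2/2+O(x^4))=1$, and $x\to0$ as $a\to\infty$. This gives the first formula.

For the second, put $\lambda=\ln(1/\delta)$. The last factor in (2) is at least $1/\lambda+1/(1-e^{-\lambda})\ge2/\lambda+1/2$. So if $\lambda>3/4$, the expression in (2) is at least $19a/8$.

Suppose $\lambda\le3/4$. The derivative of $\ln\alpha/(\alpha-\delta)$ has the sign of $1-\delta/\alpha-\ln\alpha$, which is at least $1-e^{-2\lambda}-\lambda\ge0$. Hence $\alpha=1/\delta$ is best, and the expression becomes

$$(e^\lambda+1)(a+1/\lambda)\ge(2+\lambda)(a+1/\lambda)\ge2a+2\sqrt{2a}.$$

At $\lambda=\sqrt{2/a}$ equality holds up to $O(1)$. □

*Remark.* For large $a$ this shows $F_d(a)=\min_\alpha(\alpha+1)(a+1/\ln\alpha)$, which is the tuned deterministic bound in Theorem 3 of Auer and Warmuth.

### 5.2. Learners without a time limit

**Proof of Theorem 3.** Let $F=F_r(a)$. If the best of $R$ experts makes at most $Q$ mistakes and $0<\theta<1$, a randomized learner can guarantee

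$$\mathbf EM\le\frac{\ln R+Q\ln(1/\theta)}{2\ln(2/(1+\theta))}$$

(Vovk, 1990; Cesa-Bianchi et al., 1997). Take $R=\binom nk$, $Q=aB$ and $\theta=a/F$. By (1) the bound is $(1+o(1))(F+a)B/2$.

Conversely, form $k$ disjoint groups of $\lfloor n/k\rfloor$ attributes. Give each group $s=\lfloor(1-\varepsilon)(F+a)\ln(n/k)\rfloor$ trials in which its attributes and the label are independent fair bits and all other attributes are 0. By (1) and Stirling's formula, an attribute disagrees with at most $sa/(F+a)$ of its group's labels with probability $(n/k)^{-1+\varepsilon-o(1)}$. So with probability $1-o(1)$ every group contains such an attribute, and then $S\in\mathcal S_0(k,aB,n)$. Every learner expects $ks/2$ mistakes, of which the exceptional sequences contribute $o(ks)$. □

## 6. Lower Bounds

We first turn a graph into a set system. We then hide these sets among the attributes and correlate them with the labels. In this section asymptotic notation refers to $N\to\infty$, and "w.h.p." means with probability $1-o(1)$.[2]

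### 6.1. From dense subgraphs to packings

Fix integers $q\ge2$ and $d\ge12$. Put $D=\binom d2$, and use Conjecture 1 with

$$\gamma=1/4,\qquad \xi=(d-3/2)/D,\qquad \zeta=(d-5/4)/D.$$

The two edge probabilities are $p_0=N^{-\xi}$ and $p_1=\Theta(N^{-\zeta/4})$. Define

$$b=\lceil\log_q(N^{3/4}\ln N)\rceil,\qquad K=\lfloor N/(dq^b)\rfloor,\qquad \ell=db,$$

$$T=K\ell,\qquad k=q\lfloor K-K/\ln N\rfloor,\qquad m=2N^4.$$

Thus $K=\Theta(N^{1/4}/\ln N)$ and $T=\Theta(N^{1/4})$.

The $T$ elements of $[d]\times[K]\times[b]$ are called *rows*. Block $(i,j)$ consists of the $b$ rows $(i,j,\cdot)$. A *window* is a union of blocks $(1,j_1),\dots,(d,j_d)$, so it has $\ell$ rows. A *column* is a window $W$ together with a *support* $X\subseteq W$. In a *random column*, $W$ is uniform and each of its rows lies in $X$ independently with probability $1/q$.

A *packing* is a family of $k$ columns with pairwise disjoint supports such that no block lies in more than $q$ of their windows.

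**LEMMA 1.** *There is a randomized polynomial-time map from graphs to lists of $m$ columns with the following properties.*

*(a) For a null graph, the list is within total variation distance $o(1)$ of $m$ independent random columns.*

*(b) For a planted graph, w.h.p. the list contains a packing that can be found in polynomial time given $P$.*

**Proof.** Name $dKq^b$ of the vertices by the triples $(i,j,g)$ with $i\in[d]$, $j\in[K]$ and $g\in[q]^b$. Let $V_i$ consist of those with first coordinate $i$. Put $\mathcal U=V_1\times\dots\times V_d$ and $U=|\mathcal U|=\Theta(N^d)$. A *clique* is a tuple of $\mathcal U$ whose $D$ pairs are all edges. Let $\mathcal F$ be the set of cliques that share no edge with another clique.

Form $\mathcal F^+$ by adding to $\mathcal F$ each tuple independently with probability $\pi=N^4/U$. List $\mathcal F^+$ in random order, and bring the list to length $m$ by truncating it or appending independent uniform tuples. Since $|\mathcal F|\le N^2$, w.h.p. nothing is truncated. Give each entry an independent uniform color $\chi\in[q]$. The tuple $((i,j_i,g_i))_{i\le d}$ becomes the column with blocks $(i,j_i)$ and support $\{(i,j_i,s):g_i(s)=\chi\}$.

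(a) The members of $\mathcal F$ are edge-disjoint, so $\Pr[\mathcal E\subseteq\mathcal F]\le p_0^{D|\mathcal E|}$ for every $\mathcal E\subseteq\mathcal U$. Let $\mathcal B$ contain each tuple independently with probability $\pi$. The likelihood ratio of $\mathcal F^+$ with respect to $\mathcal B$ is $\mathbf E_{\mathcal F}\big[\mathbf 1[\mathcal F\subseteq\mathcal B]\,\pi^{-|\mathcal F|}\big]$. With $\mathcal F'$ an independent copy of $\mathcal F$, its second moment is

$$\mathbf E\,\pi^{-|\mathcal F\cap\mathcal F'|}\le\sum_{\mathcal E}\pi^{-|\mathcal E|}\Pr[\mathcal E\subseteq\mathcal F]^2\le\Big(1+\frac{p_0^{2D}}\pi\Big)^U\le e^{1/N},$$

because $Up_0^D\le N^{3/2}$. Hence $\mathcal F^+$ and $\mathcal B$ are at distance $o(1)$. Given its size, $\mathcal B$ in random order is a uniform sample without replacement. Sampling with replacement changes its law by at most $m^2/U=o(1)$. Finally, a uniform tuple yields a random column.

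(b) Each cell $\{(i,j,\cdot)\}$ misses $P$ with probability at most $N^{-1+o(1)}$, so w.h.p. none does. Fix such a $P$ and choose one *representative* from $P$ in each cell. Call a tuple of representatives *special*. We may suppose that all tuples were colored in advance.

We first show that special cliques rarely overlap other cliques. Let

$$\varphi(j)=\tfrac32-j+\xi\tbinom j2,\qquad \psi(j)=\tfrac54-j+\zeta\tbinom j2 .$$

Then $\varphi(d)=\psi(d)=0$ and $\varphi-\frac14\le\psi\le\varphi$ on $\{2,\dots,d\}$. The function $\varphi$ is convex, with $\varphi(2)=-\frac12+\xi$ and $\varphi(d-1)=-1+\frac3d$. So $\varphi\le-\frac14$ on $\{2,\dots,d-1\}$.

Condition on a special tuple being a clique. Consider the other cliques that share exactly $j$ vertices with it, where $2\le j<d$, and have $l$ vertices in $P$. Their expected number is

$$O\Big(N^{(l-j)/4}N^{d-l}\,p_1^{\binom l2-\binom j2}p_0^{D-\binom l2}\Big)=O\big(N^{\psi(j)/4+\varphi(l)-\psi(l)/4}\big)=O(N^{-1/16}). \tag{5}$$

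Here $\varphi(l)-\psi(l)/4$ vanishes for $l=d$, and for $l<d$ it is at most $\frac34\varphi(l)+\frac1{16}<0$.

Fix a color and sets $R_i\subseteq V_i$ of $s=\lceil K/\ln N\rceil$ representatives each. The number $Y$ of cliques of this color in $R_1\times\dots\times R_d$ has mean $\Lambda=s^dp_1^D/q=N^{5/16-o(1)}$. Janson's (1990) inequality gives $\Pr[Y\le\Lambda/2]\le\exp(-\Lambda^2/(8\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of these cliques, equal pairs included, that share an edge. By (5), $\bar\Delta=(1+o(1))\Lambda$.

There are at most $q2^{dK}=e^{o(\Lambda)}$ choices of color and sets, so w.h.p. $Y>\Lambda/2$ for all of them. Also by (5), the expected number of special cliques outside $\mathcal F$ is $O(K^dp_1^DN^{-1/16})=o(\Lambda)$. Thus w.h.p. every such product contains a member of $\mathcal F$ of every color.

For each color, greedily choose a maximal family of vertex-disjoint special members of $\mathcal F$ of that color. It leaves fewer than $s$ representatives unused in each $V_i$, so it has at least $k/q$ members. Keep $k/q$ of them. Each block is now used at most once per color. Two chosen columns that share a block have the same representative there and different colors, so their supports are disjoint. □

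### 6.2. The adversary's policy

Fix $a>0$ and a rational $0<\varepsilon<1/10$. In the deterministic case put $F=\tau=F_d(a)$. In the randomized case put $F=F_r(a)$ and $\tau=2F$.

A *move* is a triple $(r,r_+,r_-)\in(0,1]^3$. Within its window, a typical attribute will be on with probability $r/q$, and a hidden one with probability $r_\sigma/q$ when the sign is $\sigma$. The move has *error cost* $e_\sigma$ and *information cost* $h_\sigma$, where

$$e_+=1-r_+,\qquad e_-=r_-,\qquad h_\sigma=r_\sigma\ln(r_\sigma/r)-r_\sigma+r.$$

A *policy* chooses each move from the preceding signs. A string of $\ell$ signs is *regular* if its total error cost is at most $(1+\varepsilon)a\ell/\tau$ and its total information cost is at most $(1+\varepsilon)\ell/\tau$.

**LEMMA 2.** *There is a polynomial-time policy, using a finite set of rational moves that depends only on $a$ and $\varepsilon$, with the following property. In the randomized case a uniform string is regular with probability $1-e^{-\Omega(\ell)}$. In the deterministic case every string is regular when $\ell$ is large.*

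**Proof.** In the randomized case take $r_+=1$, $r_-=a/F$ and $r=(r_++r_-)/2$. The costs averaged over the two signs are $a/\tau$ and, by (1), $1/\tau$. Always play a close rational approximation of this move, and apply Hoeffding's inequality.

In the deterministic case fix $\lambda>0$. For $0<r\le1$ put $\delta=e^{-\lambda}$, $\alpha=\min\{e^\lambda,1/r\}$, $r_+=\alpha r$ and $r_-=\delta r$. Since $(\lambda-\ln\alpha)(1-\alpha r)=0$, we have

$$\lambda e_-+h_-=(1-\delta)r,\qquad \lambda e_++h_+=\ln\alpha-(\alpha-1)r.$$

The first is the smaller as $r\to0$ and the larger at $r=1$, so they agree at some $r\in(0,1)$. Their common value is $(1-\delta)\ln\alpha/(\alpha-\delta)$, which is at most $(1+\lambda a)/\tau$ by (2).

Put $\mathbf z=(1+\varepsilon/2)(a/\tau,1/\tau)$. We have shown that for every unit vector $\mathbf v$ with positive entries, some move satisfies

$$\mathbf v\cdot\big((e_\sigma,h_\sigma)-\mathbf z\big)<0\quad\text{for both }\sigma. \tag{6}$$

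The same holds for $\mathbf v=(1,0)$, with $r_+=1$ and $r_-$ small, and for $\mathbf v=(0,1)$, with $r_+=r_-=r$. By compactness, finitely many rational moves serve all $\mathbf v\ge0$.

Let $\mathbf v$ be the coordinatewise positive part of the sum of the vectors $(e_\sigma,h_\sigma)-\mathbf z$ so far. Play a move satisfying (6) for this direction, or any move if $\mathbf v=0$. Each step then increases $\|\mathbf v\|^2$ by $O(1)$. So the total cost is at most $\ell\mathbf z+O(\sqrt\ell)$ in each coordinate. □

We now fix the remaining parameters. Let kl denote binary relative entropy. Since $q\,\mathrm{kl}(r_\sigma/q,r/q)\to h_\sigma$ as $q\to\infty$, we can choose $q$ so that all our moves satisfy

$$q\,\mathrm{kl}(r_\sigma/q,\,r/q)\le h_\sigma+\varepsilon/\tau. \tag{7}$$

Choose an integer $n$ such that

$$\ell/q=(1-6\varepsilon+o(1))\,\tau\ln n,\qquad\text{and hence}\qquad T=(1-6\varepsilon+o(1))\,\tau k\ln n. \tag{8}$$

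The constant $d$ is chosen last. The ratio $\ln n/\ln N$ tends to a constant proportional to $d$, so $n$ is polynomial in $N$. For any constant $c>0$ that does not depend on $d$, we may therefore assume

$$n^c\ge N^6. \tag{9}$$

We use (9) for finitely many $c$, among them $\varepsilon$ and $\kappa$.

### 6.3. Hiding the columns

Given $m$ input columns, *mark* each of the $n$ attributes independently with probability $2m/n$. Assign the input columns in order to the marked attributes, as far as these suffice. Give every remaining attribute a fresh random column. Write $(W_i,X_i)$ for the column of attribute $i$, and set $\mu_i=2m/n$.

The rows are processed in a fixed order $t=1,\dots,T$, using Table 2. For each row one drawn instance is kept, and its sign $\sigma_t$ gives its label.

*Table 2.* Drawing an instance $\mathbf x$ for row $t$ and sign $\sigma$.

> For each attribute $i$ independently:
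>
> 1. If $t\notin W_i$, set $x_i=0$ and skip the other steps.
> 2. Let $(r,r_+,r_-)$ be the policy's move after the signs of the earlier rows of $W_i$. Put $s=r_\sigma$ if $\mu_i\le1/N$, and $s=r$ otherwise.
> 3. If $i$ is marked, set $x_i=1$ with probability $s\cdot\mathbf 1[t\in X_i]$. Otherwise set $x_i=1$ with probability $(r-\mu_is)/((1-\mu_i)q)$.
> 4. If the instance is kept, multiply $\mu_i$ by $s/r$ when $x_i=1$ and by $(q-s)/(q-r)$ when $x_i=0$.

The value $\mu_i$ stops changing once it exceeds $1/N$, so always $\mu_i=O(1/N)$. Hence the probabilities in step 3 are valid for large $N$.

The *history* $\mathcal H$ consists of the windows and the kept examples. The *hidden data* $\omega$ are the marks and the supports. When the input columns are independent and random, let $\mathbf P_{\boldsymbol\sigma}$ be the law of $(\mathcal H,\omega)$ obtained by using a fixed sign string $\boldsymbol\sigma$ and keeping the first draw for each row. Under $\mathbf P_{\boldsymbol\sigma}$ the attributes evolve independently. Call attribute $i$ *good* if

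$$\mathrm{score}(i):=\sum_{t\in W_i}\Big(\frac{\mathbf 1[\sigma_t=+]}q-\sigma_tx_{t,i}\Big)\le(1-2\varepsilon)a\ln n,$$

and *bad* otherwise.

**LEMMA 3.** *The following hold under $\mathbf P_{\boldsymbol\sigma}$.*

*(a) Given the history so far, the marks are independent with probabilities $\mu_i$. The entries of the next instance $\mathbf x_t$ are independent, and $\Pr[x_{t,i}=1]=r/q$ for $t\in W_i$. In particular, the conditional law of $\mathbf x_t$ does not depend on $\sigma_t$.*

*(b) Given that $i$ is marked and that $\boldsymbol\sigma$ is regular on $W_i$, attribute $i$ is bad with probability at most $N^{-5}$.*

**Proof.** (a) Use induction on $t$. The bit $\mathbf 1[t\in X_i]$ has not been used yet, so it is independent of the mark and has mean $1/q$. Thus $\Pr[x_{t,i}=1]=\mu_is/q+(r-\mu_is)/q=r/q$. Step 4 is Bayes' rule.

(b) First suppose that step 2 always takes $s=r_\sigma$. The entries of attribute $i$ are then independent, with means $r_\sigma/q$. The increments of $\ln\mu_i$ are independent and bounded, with nonnegative means $\mathrm{kl}(r_\sigma/q,r/q)$. By regularity, (7) and (8), these means sum to at most $(1-3\varepsilon)\ln n$. Similarly, the score has mean at most $(1+\varepsilon)a\ell/(\tau q)\le(1-4\varepsilon)a\ln n$.

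We have $\ell=\Theta(\ln n)$, with constants that do not depend on $d$. Apply Hoeffding's inequality to the score and to each partial sum of the increments. Except with probability $(\ell+1)n^{-c}$, for some $c>0$ independent of $d$, the attribute is good and $\mu_i\le(2m/n)n^{1-\varepsilon}$ throughout. By (9), the failure probability is at most $N^{-5}$ and this bound on $\mu_i$ is at most $1/N$. On the favorable event, the modified process therefore agrees with the actual one. □

**LEMMA 4.** *If the columns of a packing belong to marked good attributes, the disjunction of these attributes has at most $(1-\varepsilon)ak\ln n$ attribute errors. At most one of its literals is on in each instance.*

**Proof.** A marked attribute is on only inside its support, so $\mathbf u\cdot\mathbf x_t\le1$. Let $j_t\le q$ count the windows of the packing that contain row $t$. The number of errors is

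$$\sum_t\big(\mathbf 1[\sigma_t=+]-\sigma_t\,\mathbf u\cdot\mathbf x_t\big)=\sum_{i:u_i=1}\mathrm{score}(i)+\sum_{t:\sigma_t=+}(1-j_t/q).$$

The last sum is at most $T-k\ell/q=o(k\ln n)$. □

### 6.4. One round against a learner

Let $L$ be a learner and let $S_0$ be a fixed prefix of examples. An *attempt* takes a graph, applies Lemma 1, and generates $T$ further examples as follows.

*Randomized case.* Choose the signs independently and uniformly, and keep the first draw for each row. Estimate the expected number of mistakes on the new examples by averaging $NT^2$ independent runs of $L$, each starting with $S_0$. The attempt is *accepted* if at least $m$ attributes are marked, all marked attributes are good, and the estimate is at least $T/2-k$.

*Deterministic case.* For each row, repeatedly choose a uniform sign and draw an instance. Keep the first example that $L$ misclassifies when it follows $S_0$ and the examples already kept. Give up after $N$ tries for one row. The attempt is *accepted* if it never gives up, at least $m$ attributes are marked, and all marked attributes are good.

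An estimate is *faulty* if it is off by more than 1, which has probability at most $2e^{-2N}$. By (8), an accepted attempt without a faulty estimate adds at least

$$(1-7\varepsilon)Fk\ln n \tag{10}$$

expected mistakes.

**LEMMA 5.** *An attempt on a null graph is accepted w.h.p., uniformly in $L$ and $S_0$.*

**Proof.** By Lemma 1(a) we may take the input columns to be independent and random. W.h.p. at least $m$ attributes are marked.

*Randomized case.* There is only one move, so by Lemma 3(a) the instances are independent of the signs. In each run the number of mistakes is therefore $\mathrm{Bin}(T,\frac12)$. The estimate has mean $T/2$ and variance at most $T/4=o(k^2)$. By Lemmas 2 and 3(b) and by (9), a marked attribute is bad with probability at most $2N^{-5}$. The expected number of marked bad attributes is thus $O(1/N)$.

*Deterministic case.* We compare the attempt with an ideal process. For a history of $t$ examples with signs $\boldsymbol\sigma$, define

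$$\mathbf Q_t(\mathcal H,\omega)=\mathbf P_{\boldsymbol\sigma}(\mathcal H,\omega)\cdot\mathbf 1[L\text{ errs on all }t\text{ examples}].$$

This is a probability distribution, because the law of each instance does not depend on its sign and exactly one sign causes a mistake.

Let $\rho=\rho(\mathcal H,\omega)$ be the probability that one try for row $t$ causes a mistake. Under $\mathbf Q_{t-1}$ we have $\mathbf E[\rho\mid\mathcal H]=\frac12$. We claim that

$$\mathrm{Var}(\rho\mid\mathcal H)=O(1/N). \tag{11}$$

Fix $\mathcal H$ and the sign of the try. For $t\in W_i$, let $z_i$ be $x_i$ normalized to mean 0 and variance 1. The variables $\mathbf E[z_i\mid\omega]$ are independent and have mean 0. Each is $O(1/N)$ when $i$ is unmarked, and is $O(1)$ when $i$ is marked, which has probability $O(1/N)$. So each has second moment $O(1/N)$.

Expand the indicator of a mistake as $\sum_Ic_I\prod_{i\in I}z_i$, where $\sum_Ic_I^2\le1$. The $z_i$ are independent given $\omega$, so the conditional expectation of the indicator is $\sum_Ic_I\prod_{i\in I}\mathbf E[z_i\mid\omega]$. These terms are orthogonal, and hence the variance is $O(1/N)$. Averaging over the two signs proves (11).

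The law $\mathbf Q_t$ arises by reweighting $\mathbf Q_{t-1}$ by $2\rho$ and then drawing a try conditioned on a mistake. The actual step draws the same conditioned try, without reweighting, unless it gives up. Applied to $\mathbf Q_{t-1}$, the two steps therefore differ in total variation by at most

$$\mathbf E|\rho-\tfrac12|+\mathbf E(1-\rho)^N=O(N^{-1/2}),$$

by (11). Summing over the rows, the attempt is within $O(TN^{-1/2})=o(1)$ of $\mathbf Q_T$.

Under $\mathbf Q_T$, the probability given $\mathcal H$ that some marked attribute is bad is at most $\Phi=\sum_i\mu_i\mathbf 1[i\text{ is bad}]$. Under any $\mathbf P_{\boldsymbol\sigma}$ the terms of $\Phi$ are independent and of size $O(1/N)$. All strings are regular, so Lemma 3 bounds the mean of $\Phi$ by $2mN^{-5}=4/N$. Chernoff's bound gives $\mathbf P_{\boldsymbol\sigma}[\Phi>N^{-1/2}]\le e^{-\Omega(\sqrt N)}$. Therefore

$$\mathbf Q_T[\Phi>N^{-1/2}]\le\sum_{\boldsymbol\sigma}\mathbf P_{\boldsymbol\sigma}[\Phi>N^{-1/2}]\le2^Te^{-\Omega(\sqrt N)}=o(1).\qquad\square$$

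### 6.5. Many rounds

Let $n'$ and $J$ be efficiently computable and polynomially bounded in $N$. We consider sequences over $n'$ attributes that consist of $J$ rounds of $T$ trials. Each round uses $n$ of the attributes and sets the others to 0. These $n$ attributes are chosen by an efficient rule that may depend on the targets of earlier rounds.

**LEMMA 6.** *Assume Conjecture 1 and let $L$ be efficient. For infinitely many $N$ there is such a sequence on which $L$ expects at least $(1-7\varepsilon)FJk\ln n$ mistakes, while each round has a $k$-literal target among its attributes with at most $(1-\varepsilon)ak\ln n$ errors in that round.*

**Proof.** Suppose there is no such sequence for all large $N$. We construct a test for a given graph.

The test first tries to build the sequence itself. For each round it makes up to $N$ independent attempts on planted graphs of its own, for which it knows $P$. An attempt *succeeds* if it is accepted and the packing of Lemma 1(b) is found. The first successful attempt is appended to the prefix, with the packing as its target. If all $N$ attempts for some round fail, the test makes one attempt on the given graph after the current prefix. It answers "null" exactly if this attempt is accepted. All of this takes polynomial time.

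By Lemma 4, (10) and our supposition, the test can complete all $J$ rounds only if some estimate is faulty. So w.h.p. it stops at some prefix. There a null graph is accepted w.h.p., by Lemma 5.

The probability of stopping at a prefix where attempts succeed with probability above $N^{-1/2}$ is at most $Je^{-\sqrt N}$. At any other prefix, Lemma 1(b) shows that a planted graph is accepted with probability at most $N^{-1/2}+o(1)$. Both error probabilities thus tend to 0, contradicting Conjecture 1. □

**Proof of Theorem 2.** We apply Lemma 6. Below, $B$ and $Z$ refer to the setting with $n'$ attributes.

*Fixed setting.* Let $J$ be the least positive integer with $(Jk)^{1/\kappa}\ge Jn$, and let $n'=\lceil(Jk)^{1/\kappa}\rceil$. Then $\lfloor n'^\kappa\rfloor=Jk$. By (9) we have $J\ge2$, so minimality gives $n/k\le n'/(Jk)=O(n/k)$. Hence

$$(1-\varepsilon)Jk\ln n\le B\le Jk\ln n.$$

Use disjoint sets of attributes in the $J$ rounds. The union of their targets has $Jk$ literals and at most $aB$ errors.

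*Shifting setting, $\kappa>1$.* Take $n'=n$ and $J=\lfloor Z/(2k)\rfloor$. Replace the target at the start of every round. This uses at most $2Jk\le Z$ shifts.

*Shifting setting, $\kappa\le1$.* Take $n'=\lceil n\ln n\rceil$ and $J=\lfloor\min\{Z,n'-n\}/k\rfloor$. Let each round use $n$ attributes that occur in no earlier target. Add the new target at the start of the round and remove nothing. The old literals are 0 from then on, so they cause no errors. This uses $Jk\le Z$ shifts.

In both shifting cases $B=(1+o(1))Jk\ln n$, so there are at most $aB$ errors. In all three cases $L$ expects at least $(1-8\varepsilon)FB$ mistakes for infinitely many $n'$. Since $\varepsilon$ is arbitrary, the theorem follows. □

**Proofs of Corollaries 1 and 2.** Corollary 1 combines Theorems 1–3. For Corollary 2, give the learner an integer $A=(a+o(1))B$ with $A\ge aB$. Then $B'=(1+o(1))B$, since in the shifting setting $An/Z=\Theta(n\ln n)$. The learner would achieve every $f>a+c\sqrt a+\nu$, or every $f>2a+c\sqrt{2a}+\nu$ in the deterministic case. For large $a$, (3) shows that this contradicts Theorem 2. □

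### 6.6. Large numbers of attribute errors

We replace each trial by a random walk. This multiplies the regret by the height of the walk and the number of trials by its square.

**Proof of Theorem 4.** By (3) we can choose $a$, and then $\varepsilon$, so that $f=(1-6\varepsilon)F_r(a)$ satisfies

$$f-a>c\sqrt{(1+\varepsilon)f}. \tag{12}$$

Use the parameters of the randomized case, so that $T/2=(f+o(1))k\ln n$. Put

$$H=\lceil n^\nu\rceil,\qquad T'=\lceil(1+\varepsilon)H^2T\rceil,\qquad A=\big\lceil T'/2-H(T/2-ak\ln n)+Hk\big\rceil.$$

Suppose $L$ has the stated guarantee, and give it $n,k,A$. We test a graph as follows.

Draw $T'$ fair signs and cut off successive segments, each ending when its sum first reaches $\pm H$. Reject if fewer than $T$ segments are completed. Let $\sigma_t$ be the sign of the sum of segment $t$. Generate $\mathbf x_1,\dots,\mathbf x_T$ from the graph with these signs, keeping the first draw for each row. Present $\mathbf x_t$ once with each sign of segment $t$. Then present the zero vector with each remaining sign, and let $Y$ be the sum of these remaining signs.

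Accept if at least $m$ attributes are marked, all of them are good, $Y\le Hk$, and the average number of mistakes in $NT'^2$ runs of $L$ is at least $T'/2-Hk$.

*Null graph.* Again take the input columns to be independent and random. Imagine the stream of signs continued forever, so that $\boldsymbol\sigma$ is always defined and uniform. A segment has mean length $H^2$ and variance at most $H^4$, so w.h.p. $T$ segments end in time. The conditions on the marks hold w.h.p., as in Lemma 5.

By Lemma 3(a), the vectors $\mathbf x_t$ are independent of the stream. Which vector is shown in a trial depends only on earlier signs. Hence each run makes $\mathrm{Bin}(T',\frac12)$ mistakes, and also $\mathbf EY^2\le T'$. Since $T'=o(H^2k^2)$, the test accepts w.h.p.

*Planted graph.* Suppose that the list contains a packing, the estimate is not faulty, and the test accepts. Let $\mathbf u$ be the target of Lemma 4. It has $A_0\le ak\ln n$ errors on the $T$ unrepeated examples. Since $\mathbf u\cdot\mathbf x\le1$, a trial with sign $\sigma$ costs it $\frac12-\sigma(\mathbf u\cdot\mathbf x-\frac12)$ errors. On the long sequence its errors therefore total

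$$T'/2-H(T/2-A_0)+Y/2\le A.$$

So the guarantee applies. As $A\le T'/2$, it gives

$$\mathbf EM-A\le\big(c\sqrt{(1+\varepsilon)f}+o(1)\big)Hk\ln n.$$

But acceptance gives $\mathbf EM-A\ge(f-a-o(1))Hk\ln n$, contradicting (12). Thus a planted graph is accepted with probability $o(1)$, and the test refutes Conjecture 1. □

## 7. Conclusion

Under the planted dense subgraph conjecture, a suitably tuned WINNOW has the best leading coefficient among all efficient learners in the two settings of Section 2. For a fixed target and randomized predictions, the price of efficiency is a factor of 2 in the regret. Stated without the assumption, any efficient improvement of these coefficients would detect dense subgraphs below the log-density threshold.

The results are asymptotic, and the exponent of the reduction grows as $\varepsilon$ shrinks. We have not proved an analogue of Theorem 4 for the deterministic constant $2\sqrt2$. The random walk does not help there, because a deterministic learner can alternate its predictions on a repeated instance.

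## Notes

1. The proof of Lemma 1 is unchanged if vertices join $P$ independently with probability $N^{\gamma-1}$, as in Dhawan et al. (2023), or if the planted edges are added to the existing ones.
2. All tests in the reduction have slack, so real constants and thresholds can be replaced by close rational approximations. Coins of rational bias can be simulated with exponentially small error.
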